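# Structure Discovery in Bayesian Networks by Sampling Sets of Linear Orders: Tight Bounds for Sum–Product Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial-order-MCMC learns the structure of a Bayesian network by sampling bucket orders. With $n$ nodes and buckets of size $b$, one sample accounts for about $(b/e)^n$ linear orders, at a cost that grows as $2^b$. We determine how far the base 2 can be lowered when a sample may be any set of that many linear orders, and the computation may be any circuit of additions and multiplications with positive constants. The answer is an explicit constant $\beta\approx1.547$. For every $\varepsilon>0$ there is a constant maximum indegree at which, for large $b$, every such set requires $(\beta-\varepsilon)^b$ operations, even for approximation within any fixed factor. This bound is unconditional and holds for all $n$. Conversely, when $b$ and $n/b$ are large, a space of overlapping states attains the base $\beta+\varepsilon$, and a space of disjoint states attains $\sqrt e+\varepsilon$, up to factors polynomial in $n$. A main tool is a Sauer–Shelah lemma for linear orders: a family whose prefix sets have VC-dimension $w$ has at most $(e(2w+1))^n$ members. The results concern the cost per sample, not the mixing time.

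**Keywords:** bucket order, directed acyclic graph, Markov chain Monte Carlo, monotone circuit, VC-dimension

## 1. Introduction

Bayesian structure learning calls for averages over all directed acyclic graphs (DAGs) on $n$ nodes. Exact algorithms are practical only for small $n$ (Koivisto and Sood, 2004), and larger instances are commonly handled by Markov chain Monte Carlo (MCMC). One line of work has made the states of the chain progressively larger. A state is a single DAG for Madigan and York (1995), and a linear order of the nodes for Friedman and Koller (2003). For Niinimäki, Parviainen, and Koivisto (2016) it is a partial order, whose linear extensions are summed out by dynamic programming over its downsets.

Niinimäki et al. implemented their method with bucket orders. With buckets of size $b$, there are about $(n/b)^n$ states, each containing about $(b/e)^n$ linear orders and having about $(n/b)2^b$ downsets. They were motivated by the question of which sampling spaces trade computation against accuracy best. We study the tradeoff between the size of a state and the cost of evaluating it, through two questions:

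1. *Cheaper states.* Can a state of the same size be evaluated at an exponentially smaller cost, if it need not be a partial order?

2. *Limits.* How small can the cost be, if the algorithm need not run over downsets and may exploit a constant bound on the indegree?

The closest earlier work counts downsets. Koivisto and Parviainen (2010) used partial orders with few downsets to trade time for space. Johnson et al. (2015) asked how many maximal chains a set system of a given size can have, and conjectured that bucket orders are extremal. Ameli et al. (2026) and Dallant and Kozma (2026) refuted the conjecture. Andoni et al. (2026) then characterized the optimum for set systems of size $2^{\sigma n}$, with $\sigma>0$ fixed, by a variational problem, for which they gave numerical and closed-form bounds. These results do not answer the second question. A sparse DAG reveals little about the downsets of an order it is compatible with, and an algorithm need not process the nodes from first to last.

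We answer both questions for *sum–product circuits*. This model contains the zeta transforms and recurrences of Niinimäki et al. Let $H(u)=-u\ln u-(1-u)\ln(1-u)$, and put

$$\gamma=\exp\int_0^1\ln H(u)\,du\approx0.4365,\qquad \beta=e^\gamma\approx1.547 .$$

The table gives the base of the exponential dependence of the cost on $b$. The new upper bounds assume that $b$ and $n/b$ are large. The lower bound assumes that $b$ and the maximum indegree exceed constants that depend only on $\varepsilon$.

| Sampling space | States | Base |
|---|---|---|
| Bucket orders (Niinimäki et al., 2016) | disjoint | $2$ |
| Staggered bucket orders (Theorem 11) | disjoint | $\sqrt e+\varepsilon\approx1.649$ |
| Soft bucket orders (Theorem 11) | overlapping | $\beta+\varepsilon$ |
| Any space, any sum–product circuit (Theorem 12) | arbitrary | at least $\beta-\varepsilon$ |

For the first question we specialize the entropy method of Andoni et al. to thin set systems, where we solve the optimization in closed form. A separate balancing construction gives disjoint states.

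Our main contribution is the answer to the second question. We show that any family of $(b/e)^n$ linear orders already has about $\beta^b$ downsets on some set of only $O(b)$ nodes, however large $n$ is. On so few nodes, a graph of constant degree forces a circuit to tell most of these downsets apart. The proof uses a new bound on the number of linear orders in terms of the VC-dimension of their downsets. Raz (2000) and Cibulka and Kynčl (2012) studied a different dimension, in which a shattered set must appear in all of its orders. For that dimension no bound of the form $f(w)^n$ holds in general.

Section 2 develops the combinatorial tools, and Section 3 describes the model. Section 4 constructs the sampling spaces. Section 5 states and proves the bounds on per-sample computations, and Section 6 concludes.

## 2. Families of Linear Orders

### 2.1 Downsets, Width, and Effective Bucket Size

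Let $N$ be a set of $n\ge1$ nodes. A *family* is a nonempty set $\mathcal F$ of linear orders on $N$. For $X\subseteq N$ we write $L[X]$ for the restriction of an order $L$ to $X$, and $\mathcal F[X]=\{L[X]:L\in\mathcal F\}$.

A *downset* of $L$ is the set of its first $t$ nodes, for some $0\le t\le n$. Let $\mathcal D(\mathcal F)$ consist of the downsets of the members of $\mathcal F$. A set $X$ is *shattered* if every subset of $X$ belongs to $\mathcal D(\mathcal F[X])$. The *width* $w(\mathcal F)\geq 1$ is the largest size of a shattered set, that is, the VC-dimension of $\mathcal D(\mathcal F)$. The *effective bucket size* is

$$b(\mathcal F)=e\,|\mathcal F|^{1/n}.$$

**Example 1 (bucket orders)** Let $\mathcal F$ consist of the linear extensions of a bucket order with $n/b$ buckets of size $b$. Then $w(\mathcal F)=b$ and $b(\mathcal F)=e\,(b!)^{1/b}=b+O(\log b)$.

We denote entropy, in nats, by $\operatorname{Ent}$. We will often use the fact that an $m$-element set has at most $e^{H(\rho)m}$ subsets of size at most $\rho m$, for $\rho\le1/2$.

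### 2.2 Counting Orders by Downsets

**Theorem 1** *Every family satisfies*

$$|\mathcal F|\le n!\left(\frac{\ln|\mathcal D(\mathcal F)|}{\gamma n}\right)^{n},\quad\text{and hence}\quad \ln|\mathcal D(\mathcal F)|\ge(en)^{-1/n}\,\gamma\,b(\mathcal F).$$

**Proof** Suppose first that a random variable $\tau$ has a bounded density $f$ on $[0,1]$ and distribution function $G$. Since $G(\tau)$ is uniform, its differential entropy $h(f)$ satisfies, by Jensen's inequality,

$$h(f)+\ln\gamma=\mathbb E\ln\frac{H(G(\tau))}{f(\tau)}\le\ln\int_0^1H(G(t))\,dt. \tag{1}$$

Now let $N=\{1,\dots,n\}$, and let $(\tau_1,\dots,\tau_n)$ be uniform on the points of $[0,1]^n$ whose coordinates are sorted by some order in $\mathcal F$. This region has volume $|\mathcal F|/n!$. Let $f_v$ and $G_v$ be the conditional density and distribution function of $\tau_v$ given $\tau_1,\dots,\tau_{v-1}$.

For each $t$, the set $Y_t=\{v:\tau_v\le t\}$ belongs to $\mathcal D(\mathcal F)$. By the chain rule, and because further conditioning cannot increase entropy,

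$$\ln|\mathcal D(\mathcal F)|\ge\operatorname{Ent}(Y_t)\ge\sum_v\mathbb E\,H(G_v(t)).$$

The chain rule for differential entropy, (1), and Jensen's inequality now give

$$\frac1n\ln\frac{|\mathcal F|}{n!}=\frac1n\sum_v\mathbb E\,h(f_v)\le\ln\left(\frac1{\gamma n}\int_0^1\sum_v\mathbb E\,H(G_v(t))\,dt\right)\le\ln\frac{\ln|\mathcal D(\mathcal F)|}{\gamma n}.$$

The second claim follows from $n!\le en(n/e)^n$. ■

**Remark 2** The random point and the two uses of the chain rule are those of Andoni et al. (2026, Lemma 3.1). The additional step is (1). In their terminology, the optimal normalized chain density at size $2^{\sigma n}$ is at most $(\ln2/\gamma)\sigma\approx1.588\,\sigma$. Theorem 8 below shows that this is asymptotically exact as $\sigma\to0$. Their closed-form lower bound gives about $1.574\,\sigma$ in this limit.

### 2.3 Counting Orders by Width

Theorem 1 and the Sauer–Shelah lemma give $b(\mathcal F)=O(w(\mathcal F)\log n)$. We need to remove the logarithm, as $b$ itself may be only logarithmic in $n$. We use the one-inclusion prediction strategy of Haussler et al. (1994); see also Haussler (1995).

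**Theorem 3 (one-inclusion prediction)** *Let $\mathcal S$ be a collection of subsets of $N$ with VC-dimension at most $w$. There is a deterministic rule that guesses whether $v\in S$ from a set $M\not\ni v$, the intersection $S\cap M$, and $v$, with the following property. For all $S\in\mathcal S$ and $K\subseteq N$, the guess made with $M=K\setminus\{v\}$ is wrong for at most $w$ nodes $v\in K$.*

**Theorem 4** *A family of width $w$ has at most $(e(2w+1))^n\le(9w)^n$ members. In particular, $b(\mathcal F)\le23\,w(\mathcal F)$.*

**Proof** We reveal the nodes in a random order, as in Radhakrishnan's (1997) proof of Bregman's theorem. Let $L$ be uniform on $\mathcal F$, and let $v_1,\dots,v_n$ be an independent uniformly random listing of $N$. For $0\le m<n$ put $M_m=\{v_1,\dots,v_m\}$, and let $J_m$ be the number of nodes of $M_m$ that precede $v_{m+1}$ in $L$. By the chain rule,

$$\ln|\mathcal F|\le\sum_{m=0}^{n-1}\operatorname{Ent}\big(J_m\mid M_m,v_{m+1},L[M_m]\big).$$

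Fix $m$ and drop the subscripts. For $j=1,\dots,m$, we have $J<j$ exactly when $v$ belongs to the downset of $L$ that ends at the $j$th node of $L[M]$. The intersection of this downset with $M$ is known from $L[M]$. Thus Theorem 3 supplies a guess for each of the $m$ events $J<j$.

Given $L$ and $K=M\cup\{v\}$, the node $v$ is uniform on $K$. Each of the $m+1$ downsets that end at a node of $K$ causes a wrong guess for at most $w$ choices of $v$. So the expected number of wrong guesses is at most $w$.

Let $\hat J$ be an integer median of $J$ given $(M,v,L[M])$. For every $j$, guessing $J<j$ exactly when $\hat J<j$ minimizes the probability of error. These guesses make $|J-\hat J|$ errors in total. Hence $\mathbb E|J-\hat J|\le w$. By Gibbs' inequality, the $m$th term above is at most

$$\operatorname{Ent}(J-\hat J)\le\frac{\mathbb E|J-\hat J|}{w}+\ln\sum_{z\in\mathbb Z}e^{-|z|/w}\le1+\ln(2w+1).$$

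Summing over $m$ completes the proof. ■

### 2.4 Localization

The next result shows that, unless the width is large, almost all of the effective bucket size is visible on a few nodes.

**Theorem 5 (localization)** *For every $\varepsilon>0$ there is a $c$ such that the following holds. If $b$ is an integer with $w(\mathcal F)\le b\le b(\mathcal F)$, then some nonempty $X\subseteq N$ satisfies $|X|\le cb$ and $b(\mathcal F[X])\ge(1-\varepsilon)b$.*

**Proof** Let $q\ge4$ be an integer, and put $c=q^2$ and $\rho=2/q$. Let $\mu$ be the maximum of $|\mathcal F[X]|^{1/|X|}$ over nonempty sets $X$ of size at most $cb$. Restriction does not increase the width, so Theorem 4 gives $|\mathcal F[R]|\le(9b)^{|R|}$ for all $R\subseteq N$. In particular, $\mu\le9b$.

Consider an order $L\in\mathcal F$, and let $S_j$ be its downset of size $jcb$, for $1\le j\le n/(cb)$. These downsets cut $L$ into blocks of at most $cb$ nodes. Given $M\subseteq N$, let $R$ consist of $M$ and all nodes $v\notin M$ for which the rule of Theorem 3, applied to $(M,S_j\cap M,v)$, errs for some $j$.

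Include each node in $M$ independently with probability $1/q$. For $v\in K$ we have $\Pr(M=K\setminus\{v\})=(q-1)\Pr(M=K)$. Grouping the pairs $(M,v)$ by $K=M\cup\{v\}$ therefore shows that the expected number of errors for a fixed $j$ is at most $(q-1)b$. Consequently,

$$\mathbb E|R|\le\frac nq+\frac n{cb}\,qb=\rho n .$$

For each $L$, fix a set $M$ for which $|R|\le\rho n$.

We now encode $L$ in three steps.

1. Specify $M$, $R$, and the set of positions that $R$ occupies in $L$. There are at most $e^{3H(\rho)n}$ possibilities.

2. Specify $L[R]$, for which there are at most $(9b)^{|R|}$ possibilities. The position of every node of $R$ is now known, and hence so is every $S_j\cap M$. All guesses for nodes outside $R$ are correct, so the block of each such node is known too.

3. In each block, specify the order of the nodes outside $R$. There are at most $\mu^{n-|R|}$ possibilities in total.

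Since $\mu\le9b$ and $|R|\le\rho n$, we obtain $b/e\le|\mathcal F|^{1/n}\le e^{3H(\rho)}(9b)^\rho\mu^{1-\rho}$. Equivalently,

$$(e\mu/b)^{1-\rho}\ge e^{-3H(\rho)}(9e)^{-\rho}.$$

The right-hand side tends to 1 as $q$ grows. Thus $e\mu\ge(1-\varepsilon)b$ for a value of $q$ that depends only on $\varepsilon$. ■

**Corollary 6** *For every $\varepsilon\in(0,1)$ there is a $c$ such that, for every integer $b\ge c$ and every family with $b(\mathcal F)\ge b$, some $X\subseteq N$ satisfies $|X|\le cb$ and $|\mathcal D(\mathcal F[X])|\ge\beta^{(1-\varepsilon)b}$.*

**Proof** If $w(\mathcal F)\ge b$, take a shattered set of size $b$, and note that $\beta\le2$. Otherwise apply Theorem 5 with $\varepsilon/2$. The resulting set has $|X|\ge b(\mathcal F[X])/e\ge b/(2e)$, so $(e|X|)^{1/|X|}$ tends to 1 as $b$ grows. Theorem 1, applied to $\mathcal F[X]$, gives the claim after increasing $c$ if necessary. ■

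## 3. Bayesian Learning of Bayesian Networks

### 3.1 Modular Weights and Sampling Spaces

We identify a DAG with its arc set $A$. We write $A_v$ for the parent set of $v$, and $L_v$ for the set of predecessors of $v$ in $L$. The DAG is *compatible* with $L$ if $A_v\subseteq L_v$ for all $v$.

A modular model with maximum indegree $k$ assigns $A$ the unnormalized posterior weight $\varphi(A)=\prod_v\varphi_v(A_v)$. Its input consists of the $C=O(n^{k+1})$ nonnegative numbers $\varphi_v(S)$, for $S\subseteq N\setminus\{v\}$ with $|S|\le k$. The weight of a family is

$$\varphi(\mathcal F)=\sum_{L\in\mathcal F}\prod_{v\in N}\alpha_v(L_v),\qquad\text{where}\quad\alpha_v(Y)=\sum_{S\subseteq Y,\ |S|\le k}\varphi_v(S).$$

When $\mathcal F$ is the set of linear extensions of a partial order, computing $\varphi(\mathcal F)$ is the DAG-extensions problem of Niinimäki et al.

A *cover* is a collection of families, called *states*, such that every linear order belongs to some state. It is *uniform* if all linear orders belong to equally many states, and *exact* if that number is one.

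Niinimäki et al. require an exact cover, but a uniform cover suffices for sampling. Draw a state $\mathcal F$ proportionally to $\varphi(\mathcal F)$. Then draw a compatible pair $(L,A)$ with $L\in\mathcal F$ proportionally to $\varphi(A)$. Every pair is counted equally often, so $A$ has the same distribution as in partial-order-MCMC, and the same bias correction applies.

Since $n!\ge(n/e)^n$, a cover with at most $(n/b)^n$ states has a state with $b(\mathcal F)\ge b$. Lower bounds for large states therefore apply to all small sampling spaces.

### 3.2 Sum–Product Circuits

A *sum–product circuit*, also called a monotone arithmetic circuit, has the variables $\varphi_v(S)$ and positive constants as its input gates. Every other gate adds or multiplies two earlier gates. The *size* is the number of these operations. The circuit may depend arbitrarily on the state $\mathcal F$.

We say that a circuit *captures* $\mathcal F$ at indegree $k$ if its output polynomial has two properties:

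- Every monomial is of the form $\varphi(A)$ for a DAG $A$ on $N$.
- Every DAG of maximum indegree at most $k$ that is compatible with a member of $\mathcal F$ occurs.

The coefficients are unrestricted. The following standard observation is proved in the appendix.

**Lemma 7** *If the output of a sum–product circuit is within a fixed finite factor of $\varphi(\mathcal F)$ on all positive inputs, then the circuit captures $\mathcal F$. The factor may depend on $\mathcal F$.*

## 4. Sampling Families of Linear Orders

Call a family *closed* if it contains every linear order whose downsets all lie in $\mathcal D(\mathcal F)$. A family is closed whenever it is defined by conditions that each concern a single downset. A closed family is *$(m,d)$-thin* if, for each $t$, its downsets of size $t$ number at most $d$ and agree with each other outside some set of at most $m$ nodes.

### 4.1 A Uniform Cover

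**Example 2 (soft bucket orders)** Let $a_1,\dots,a_r$ be nonnegative integers with sum $s$. Fix $h=\lfloor n/s\rfloor$ disjoint groups $B_1,\dots,B_h$ of $s$ nodes each. Distribute the nodes into $h+r$ *slots* by sending any $a_l$ nodes of $B_i$ to slot $i+l-1$, for every $i$ and $l$. The nodes outside the groups go to the last slot. List the slots in order, each in an arbitrary internal order. The family consists of all linear orders obtained in this way.

The relabelings of any family form a uniform cover, and swaps of two nodes connect its states. So it suffices to construct one good family.

**Theorem 8** *For every $\varepsilon>0$ there is a $c$ such that, for all integers $b$ with $c\le b\le n/c$, some soft bucket order $\mathcal F$ is $(cb,(\beta+\varepsilon)^b)$-thin and has $b(\mathcal F)\ge b$.*

The count is by types, as in Andoni et al. (2026, Proposition 3.2). We choose the proportions $a_l/s$ so as to approach equality in (1). The appendix proves that this is possible:

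**Lemma 9** *For every $\eta>0$ there are points $0=x_0<\dots<x_r=1$ such that $\sum_lH_l\le(\gamma+\eta)e^{\operatorname{Ent}(p)}$. Here $p_l=x_l-x_{l-1}$, and $H_l$ is the maximum of $H$ on $[x_{l-1},x_l]$.*

**Proof of Theorem 8** Fix $\eta$ and the points of Lemma 9. Put $s=\lceil(1+\eta)b\,e^{-\operatorname{Ent}(p)}\rceil$ and $a_l=\lfloor sx_l\rfloor-\lfloor sx_{l-1}\rfloor$. All asymptotics are as $b$ and $n/b$ tend to infinity.

The slot sizes $n_j$ do not depend on the choices made, so different choices give different orders. By convexity, $\prod_jn_j!\ge\prod_j(n_j/e)^{n_j}\ge\big(n/(e(h+r))\big)^n$. Therefore

$$b(\mathcal F)\ge\frac n{h+r}\binom{s}{a_1,\dots,a_r}^{h/n}=(1-o(1))\,s\,e^{\operatorname{Ent}(p)}\ge b .$$

The family is closed, because it is defined by how many nodes of each group lie in the downsets at the slot boundaries.

A downset that ends in slot $j<h+r$ contains between $\lfloor sx_{l-1}\rfloor$ and $\lfloor sx_l\rfloor$ nodes of $B_{j-l+1}$, for each $l$ for which that group exists. Outside these at most $rs=O(b)$ nodes it is fixed. The number of such downsets is at most

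$$\exp\Big(s\sum_l\big(H_l+o(1)\big)\Big)\le\exp\Big(\big((1+\eta)(\gamma+\eta)+o(1)\big)b\Big).$$

The same bound holds in the last slot, which has fewer than $s$ nodes, since some $H_l$ equals $\ln2$. Taking $\eta$ small completes the proof. ■

### 4.2 An Exact Cover

A bucket has many downsets near its middle and few near its ends. We can even out this cost by giving different nodes different bucket boundaries. To make this work for every linear order, we choose the boundaries after recording a small table of counts.

**Example 3 (staggered bucket orders)** Fix integers $r\ge5$ and $s\ge r^6$, and put $K=r^8$. We label each linear order as follows.

1. Cut the order into buckets of $r^2s$ nodes, the last possibly smaller. Record the bucket of each node.

2. Cut each bucket into $r^2$ consecutive *slots* of $s$ positions. Slots of the last bucket may be short or empty. Also split the nodes of each bucket into $K$ *classes* of size at most $2r^2s/K$, by a fixed rule that ignores their order. Record the table of the numbers of nodes of each class in each slot.

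3. Give each class $i$ an offset $o_i\in\{0,\dots,r-1\}$ that is a function of the table of its bucket. For class $i$, group the slots into *runs* by cutting after each slot $j\equiv o_i\pmod r$. Record the run of each node.

A state consists of all orders with a given label. The states form an exact cover.

One way to move between these states is to draw an order from the current state according to its weight, take one step of order-MCMC, and compute the new label. This leaves the posterior distribution of the states invariant.

**Theorem 10** *For every $\varepsilon>0$ there is a $c$ such that, for all integers $b$ with $c\le b\le n/c$, there is an exact cover by at most $(n/b)^n$ states, each of which is $(cb,(\sqrt e+\varepsilon)^b)$-thin.*

**Proof** Use Example 3 with a large constant $r$ and $s=\lceil(r+2)b/r^2\rceil$. There are $q=\lceil n/(r^2s)\rceil$ buckets, and each class has at most $r+1$ runs. As $b$ and $n/b$ grow, the number of states is at most

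$$q^n(s+1)^{Kr^2q}(r+1)^n=\left((1+o(1))\frac{n(r+1)}{r^2s}\right)^n\le(n/b)^n .$$

A label is equivalent to a set of conditions on individual downsets at slot boundaries, so each state is closed. Its downsets of a given size agree outside one bucket, which has $O(b)$ nodes. It remains to choose the offsets.

Fix a bucket, its table, and a slot $j$. For class $i$, let $l_i\in\{1,\dots,r\}$ satisfy $l_i\equiv j-o_i\pmod r$, and put $u_i=(l_i-\frac12)/r$. Call a node of class $i$ *free* if its run contains slot $j$. Let $y_i$, $t_i$, and $z_i$ be the numbers of free nodes of class $i$ before, in, and after slot $j$. These numbers depend only on the table and on $o_i$.

A downset that ends in slot $j$ is determined by its free nodes. Among those of class $i$, it contains at least $y_i$ and misses at least $z_i$. Select each free node of class $i$ independently with probability $u_i$. Each such downset is then obtained with probability at least $\exp(-\sum_iZ_i)$, where

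$$Z_i=y_i\ln\frac1{u_i}+z_i\ln\frac1{1-u_i}+t_i\ln(2r).$$

Hence there are at most $\exp(\sum_iZ_i)$ such downsets.

Now choose the offsets independently and uniformly. Each $l_i$ is then uniform. By linearity, we may compute $\mathbb E\sum_iZ_i$ as if all $l_i$ had a common uniform value $l$. In that case $\sum_iy_i\le(l-1)s$, $\sum_iz_i\le(r-l)s$, and $\sum_it_i\le s$. Thus

$$\mathbb E\sum_iZ_i\le s\sum_{l=1}^rH\Big(\frac{l-1/2}{r}\Big)+s\ln(2r).$$

The $Z_i$ are independent and lie between 0 and $2r^2s\ln(2r)/K$. By Chebyshev's inequality, their sum exceeds its mean by more than $s$ with probability at most $4r^4\ln^2(2r)/K<r^{-2}$. So some choice of offsets avoids this event for all $r^2$ slots, and we fix one such choice for each table.

Since $\int_0^1H(u)\,du=1/2$, each state has at most $e^{\theta_rrs}$ downsets of each size, where $\theta_r\to1/2$ as $r\to\infty$. Finally, $rs\le(1+2/r)b+r$, so a large enough $r$ gives the claim. ■

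## 5. Per-Sample Computations

### 5.1 Problems and Results

The per-sample problem is to compute $\varphi(\mathcal F)$ for a given state $\mathcal F$. Throughout this section, $b$ is an integer. In Section 5.2 we prove:

**Theorem 11 (upper bounds)** *Fix $k$ and $\varepsilon>0$. If $b$ and $n/b$ are sufficiently large, then there exist*

*(a) a uniform cover in which every state has $b(\mathcal F)\ge b$ and a sum–product circuit of size $O(nC+n^2(\beta+\varepsilon)^b)$ that computes $\varphi(\mathcal F)$;*

*(b) an exact cover by at most $(n/b)^n$ states, each having such a circuit of size $O(nC+n^2(\sqrt e+\varepsilon)^b)$.*

In Section 5.3 we prove the main result:

**Theorem 12 (lower bound)** *For every $\varepsilon\in(0,1)$ there are constants $k$ and $b_0$ such that the following holds for all $n$ and all $b\ge b_0$. If $b(\mathcal F)\ge b$, then every sum–product circuit that captures $\mathcal F$ at indegree $k$ has size at least $(\beta-\varepsilon)^b$.*

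Thus, when $\log n=o(b)$ and $b=o(n)$, the optimal base tends to $\beta$ as the constant $k$ grows. By Lemma 7 the lower bound also covers approximate evaluation.

It further covers circuits of maxima and sums that find the best score of a DAG compatible with a member of $\mathcal F$, for all real local scores (see the appendix). So it also limits the neighborhoods that such circuits can handle in ordering-based local search (cf. Grüttemeier et al., 2021).

With a smaller base, one parent per node is enough. In Section 5.4 we prove:

**Theorem 13 (one parent)** *If $b(\mathcal F)\ge b\ge138$, then every sum–product circuit that captures $\mathcal F$ at indegree 1 has size at least $(6/5)^{\lfloor b/138\rfloor}$.*

In particular, for any constant $k\ge1$, a cover whose states have sum–product circuits of polynomial size must have $(\Omega(n/\log n))^n$ states. Bucket orders attain this bound up to the hidden constant.

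### 5.2 Proof of Theorem 11

Let $\mathcal F$ be $(m,d)$-thin, and write $\mathcal D=\mathcal D(\mathcal F)$. We use the recurrence of Niinimäki et al. Put $F(\emptyset)=1$ and, for nonempty $Y\in\mathcal D$,

$$F(Y)=\sum_{v\in Y:\ Y\setminus\{v\}\in\mathcal D}\alpha_v(Y\setminus\{v\})\,F(Y\setminus\{v\}).$$

Expanding $F(N)$ gives one term for each linear order whose downsets lie in $\mathcal D$. As $\mathcal F$ is closed, $F(N)=\varphi(\mathcal F)$.

To compute the values $\alpha_v(Y)$, consider the downsets of one size. They have a common part $Y_0$ outside a set $W$ of at most $m$ nodes. For each $v$, add up the weights $\varphi_v(S)$ with $S\setminus W\subseteq Y_0$, separately for each value of $S\cap W$. This takes at most $C$ additions. Each $\alpha_v(Y)$ is then a sum of at most $(m+1)^k$ of these totals.

The circuit has size $O(nC+n^2(m+1)^kd)$. Now apply Theorems 8 and 10 with $\varepsilon/2$. Since $m=O(b)$, the factor $(m+1)^k$ is absorbed into the exponential. ■

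### 5.3 Proof of Theorem 12

Fix a circuit that captures $\mathcal F$. We begin with a decomposition of the kind used by Valiant (1980) and by Jerrum and Snir (1982), whose bounds include one for directed spanning trees.

A *context* of a gate $g$ is a monomial whose product with every monomial of $g$ occurs in the output. Each output monomial has exactly one variable for each node. Hence, if $g$ has a context, there is a set $U_g\subseteq N$ such that all monomials of $g$ specify the parent sets of exactly the nodes in $U_g$. All its contexts specify those of $N\setminus U_g$. We call these two sets the *sides* of $g$. A DAG $A$ *passes through* $g$ if $\varphi(A)$ is a monomial of $g$ times a context of $g$.

**Lemma 14** *(a) If $A$ and $A'$ pass through $g$, then no two nodes on opposite sides of $g$ are joined in one direction by $A$ and in the other by $A'$.*

*(b) Let $A$ occur in the output, and let $W\subseteq N$ with $|W|\ge3$. Then $A$ passes through a non-input gate that has at least $|W|/3$ nodes of $W$ on each side.*

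**Proof** For (a), suppose by symmetry that $u\in U_g$, $v\notin U_g$, $v\in A_u$, and $u\in A'_v$. The output contains the monomial that takes its parent sets from $A$ on $U_g$ and from $A'$ elsewhere. Its graph has a cycle of length two, which is impossible.

For (b), start at the output gate, where $U_g=N$. If $A$ passes through a sum gate, it passes through one of the operands, which has the same set $U_g$. Move there. If $A$ passes through a product gate, it passes through both operands, whose sets partition $U_g$. Move to one whose set contains at least half of $U_g\cap W$.

Input gates have $|U_g|\le1$, so we reach a first gate with $|U_g\cap W|\le2|W|/3$. At this gate $|U_g\cap W|>|W|/3\ge1$, so it is not an input gate. ■

We also need a standard expander, whose existence is proved in the appendix.

**Lemma 15** *For every $\delta\in(0,1)$ and every $m$, there is a graph on $m$ vertices with maximum degree at most $2\lceil2/\delta^2\rceil$ in which any two disjoint sets of at least $\delta m$ vertices are joined by an edge.*

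Fix $\eta\in(0,1/3)$ with $\beta^{1-3\eta}\ge\beta-\varepsilon$. Corollary 6 gives a constant $c$ and a set $X$ of $m\le cb$ nodes with $|\mathcal D(\mathcal F[X])|\ge\beta^{(1-\eta)b}$. In particular, $m$ tends to infinity with $b$.

Choose $\delta\in(0,1/64]$ such that $cH(32\delta)\le\eta\gamma$. Put $k=2\lceil2/\delta^2\rceil$, and let $\Gamma$ be a graph on $X$ as in Lemma 15. Let $a=\lceil6\delta m\rceil$. For large $b$ we have $3\le a\le7\delta m$.

For some $t$, the collection $\mathcal Y$ of downsets of $\mathcal F[X]$ of size $t$ has at least $\beta^{(1-\eta)b}/(m+1)$ members. We assign a gate to each $Y\in\mathcal Y$ as follows.

1. Choose $L\in\mathcal F$ such that $Y$ is a downset of $L[X]$.

2. Cut $L[X]$ into three consecutive parts $E$, $W$, and $T$, with $|W|=a$ and $E\subseteq Y\subseteq E\cup W$. The parts $E$ and $T$ may be empty.

3. Direct the edges of $\Gamma$ according to $L$, leaving the nodes outside $X$ isolated. This DAG has maximum indegree at most $k$ and is compatible with $L$, so it occurs in the output. Assign to $Y$ a gate given by Lemma 14(b) for this DAG and $W$.

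**Lemma 16** *If $Y,Y'\in\mathcal Y$ are assigned the same gate, then they differ in at most $32\delta m$ nodes.*

**Proof** Use primes for the objects chosen for $Y'$. The sides of the gate partition $X$ into two sets, $U$ and $V$. Call a set *small* if it has fewer than $\delta m$ nodes. Lemmas 14(a) and 15 imply:

> $(*)$ If $P\subseteq U$ precedes $Q\subseteq V$ in one of $L,L'$ and follows it in the other, then $P$ or $Q$ is small.

Suppose that the claim fails. Then $|Y\setminus Y'|=|Y'\setminus Y|>16\delta m\ge2a+2\delta m$. Discarding the nodes of $W\cup W'$, we find that $E\cap T'$ and $T\cap E'$ both have at least $2\delta m$ nodes. Name the sides so that $E\cap T'\cap U$ is not small.

This set precedes $Q_1=V\setminus(E\cup T')$ in $L$ and follows it in $L'$. By $(*)$, the set $Q_1$ is small. Since $T\cap E'\cap V\subseteq Q_1$, it follows that $T\cap E'\cap U$ is not small.

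The latter set follows $Q_2=V\setminus(T\cup E')$ in $L$ and precedes it in $L'$. So $Q_2$ is small as well.

No node lies in both $E'$ and $T'$, so $W\cap V\subseteq Q_1\cup Q_2$. Thus $|W\cap V|<2\delta m\le a/3$, contrary to the choice of the gate. ■

By Lemma 16, each gate is assigned to at most $e^{H(32\delta)m}\le\beta^{\eta b}$ members of $\mathcal Y$. For large $b$, the size of the circuit is therefore at least

$$\frac{\beta^{(1-2\eta)b}}{cb+1}\ge\beta^{(1-3\eta)b}\ge(\beta-\varepsilon)^b.$$

All constants depend only on $\varepsilon$. This proves Theorem 12. ■

### 5.4 Proof of Theorem 13

Let $j=\lfloor b/138\rfloor$. By Theorem 4 there is a shattered set $X$ of $6j$ nodes. Choose a uniformly random perfect matching of $X$, and direct its edges by independent fair coins. The tails of the arcs form a downset of $\mathcal F[X]$, so the resulting DAG occurs in the output. By Lemma 14(b), it passes through a non-input gate with at least $2j$ nodes of $X$ on each side.

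Fix such a gate, and let $Z$ be the number of matching edges between its sides. By Lemma 14(a), the gate admits at most one direction for each pair of nodes on opposite sides. So the DAG passes through it with probability at most $\mathbb E\,2^{-Z}$.

Reveal the partners of $j$ nodes in turn, each time choosing an unmatched node on the side with fewer nodes of $X$. At every step the other side has at least $2j$ unmatched nodes, so the revealed edge crosses with conditional probability at least $1/3$. Hence $\mathbb E\,2^{-Z}\le(5/6)^j$, and at least $(6/5)^j$ gates are needed. ■

**Remark 17** Theorem 4 also gives a weaker limit for unrestricted algorithms. Take any graph of maximum degree 3, without isolated vertices, on a shattered set. Let $\varphi_v(\emptyset)=1$ for all nodes. Give each vertex the weight $\lambda$ when its parent set is its whole neighborhood, and set all other weights to zero.

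In a DAG, the vertices of weight $\lambda$ form an independent set. Conversely, some member of $\mathcal F$ puts any given independent set after the other vertices. So $\lambda^i\le\varphi(\mathcal F)\le n!\,2^n\lambda^i$ for $\lambda\ge1$, where $i$ is the independence number. With $\lambda=8\cdot n!\,2^n$, a factor-2 approximation reveals $i$, which is NP-hard to compute (Garey et al., 1976). Hence, for any fixed $\varepsilon>0$, no sequence of families with $b(\mathcal F_n)\ge n^\varepsilon$ can be evaluated by Boolean circuits of polynomial size, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 6. Conclusions and Future Work

The per-sample cost of partial-order-MCMC can be lowered exponentially in the bucket size, but for sum–product computation with a large enough constant indegree the improvement stops at the base $\beta$. For a budget that is superpolynomial and subexponential in $n$, the effective bucket size can thus be raised by a factor approaching $\ln2/\gamma\approx1.588$, and no further.

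Two gaps remain in the bounds. For exact covers, the optimal base is only known to lie between $\beta$ and $\sqrt e$. Also, the indegree in Theorem 12 depends on $\varepsilon$, so the optimal base for, say, $k=3$ is open.

The scope of the results is limited in other ways too. The sharp lower bound does not cover algorithms that subtract, divide, or branch on the weights. It does not cover states that are not given by sets of linear orders, such as those of partition MCMC (Kuipers and Moffa, 2017). The constructions are asymptotic and involve large constants. We have not tested them empirically, and we do not know whether they improve mixing at practical bucket sizes.

## Appendix A. Proofs

**Proof of Lemma 7** Substitute $\varphi_v(S)=\exp(t\,y_{v,S})$ for a real vector $y$. Take logarithms, divide by $t$, and let $t\to\infty$. It follows that the linear function defined by $y$ has the same maximum over the exponent vectors of the output as over those of $\varphi(\mathcal F)$. Since $y$ is arbitrary, the two sets of vectors have the same convex hull. The vectors of $\varphi(\mathcal F)$ are 0–1 vectors, so they are all vertices of this hull and are its only integer points. Thus the two polynomials have the same monomials.

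The same argument applies to a circuit of maxima and sums, after scaling the scores by $t$. Replacing maximum by addition, addition by multiplication, and constants by 1 then gives a capturing circuit of the same size. ■

**Proof of Lemma 9** For $\zeta>0$ let $Q=\int_0^1du/(H(u)+\zeta)$, and define $x_l$ by $\int_0^{x_l}du/(H(u)+\zeta)=lQ/r$. By the mean value theorem,

$$p_l=\frac Qr\big(H(\xi_l)+\zeta\big)\quad\text{for some }\xi_l\in[x_{l-1},x_l].$$

In particular, $\max_lp_l\to0$ as $r\to\infty$. For large $r$, uniform continuity gives $H_l\le H(\xi_l)+\zeta=rp_l/Q$. Therefore

$$\sum_lH_l\le\frac rQ=e^{\operatorname{Ent}(p)}\exp\Big(\sum_lp_l\ln\big(H(\xi_l)+\zeta\big)\Big).$$

The last sum is a Riemann sum for $\int_0^1\ln(H(u)+\zeta)\,du$. By monotone convergence, this integral tends to $\ln\gamma$ as $\zeta\to0$. It suffices to choose $\zeta$ small and then $r$ large. ■

**Proof of Lemma 15** Take $r=\lceil2/\delta^2\rceil$ independent random permutations of the vertices, and join each vertex to its images, ignoring loops. The maximum degree is at most $2r$. Two fixed disjoint sets of at least $\delta m$ vertices have no edge between them with probability at most $(1-\delta)^{r\delta m}\le e^{-2m}$. There are at most $3^m$ such pairs, and $3^me^{-2m}<1$. ■
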